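\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bbm, mathtools, natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks

\newcommand{\1}{\mathbbm{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CalDist}{\mathrm{CalDist}}
\newcommand{\bla}{\textsf{Bisect-and-Look-Ahead}}
\newcommand{\pap}{\textsf{Pin-and-Purge}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Deterministic Calibration over $k\ge 4$ Outcomes\\ Takes $\tilde\Theta(\eps^{-(k-2)})$ Bits of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For binary outcomes, \cite{acrs} gave a simple and efficient deterministic predictor with small distance to calibration. We show that no deterministic predictor stays efficient as the number of outcomes grows, and we determine the cost. For every fixed number $k\ge4$ of outcomes, the memory needed to keep the average distance to calibration below $\eps$ is $\eps^{-(k-2)}$ bits, up to logarithmic factors. The lower bound is unconditional, and it allows unlimited computation and arbitrarily slow convergence. Randomized predictors need only $\mathrm{poly}(k,1/\eps)$ bits. The matching algorithm combines look-ahead predictions with a bisection search for a Sperner simplex.
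\end{abstract}

\section{Introduction}
A sequence of predictions is \emph{calibrated} if the outcomes that follow each predicted value average to that value. A deterministic predictor cannot be calibrated against an adversary \citep{oakes}, but it can stay close to a sequence that is. The \emph{distance to calibration} of \cite{bghn} measures how close. For binary outcomes, \cite{qz} asked for an explicit, efficient, deterministic predictor with distance $O(\sqrt T)$ after $T$ rounds. \cite{acrs} found one, and \cite{jigu} showed that this rate is optimal.

With $k$ outcomes, the question of efficiency is older. Deterministic predictors exist \citep{kf,fh}, but the standard one keeps a table with an entry for each of the roughly $\eps^{-(k-1)}$ points of a grid. \cite{msa} showed that a moving average can replace the table for binary outcomes. For more outcomes, their guarantee covers only restricted sequences. \cite{am} asked whether efficient calibration is possible beyond the binary case. \cite{hk} showed that a polynomial bound on the \emph{total} running time for weak calibration would imply $\mathrm{PPAD}\subseteq\mathrm{RP}$. This leaves room for a predictor that has a small state and merely converges slowly. The randomized predictors of \cite{peng} and \cite{fgms} are of this kind: they keep one running average for each of a few time scales, which takes $\mathrm{poly}(k,1/\eps)$ bits. Later work has sharpened the number of rounds that randomized predictors need \citep{fm,tang}.

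In this paper we show that no deterministic predictor of this kind exists. The optimal memory is $\eps^{-(k-2)}$ bits up to logarithmic factors, which is the size of one cross-section of the table. Algorithm~\ref{alg:1}, whose terms are defined in Section~\ref{sec:upper}, attains this bound. Most of the paper is devoted to proving that nothing smaller works.

\medskip
\begin{algorithm}[H]
\KwIn{Outcomes $y^1,y^2,\ldots\in\{e_1,\dots,e_k\}$ and a grid parameter $m=2^h$}
\KwOut{Predictions $p^1,p^2,\ldots$ in the grid $B_m$}
Set the counter $a(p)$ of every $p\in B_m$ to $0$ (zero counters need not be stored)\;
\For{$t=1,2,\dots$}{
 Let $Q_0=[0,m]^{k-1}$. For $\ell=1,\dots,h$, let $Q_\ell$ be the first odd cube of generation $\ell$ in $Q_{\ell-1}$\;
 Take the first rainbow simplex in $Q_h$ and predict its first vertex $p^t$\;
 On seeing $y^t=e_i$, let the look-ahead prediction $\tilde p^t$ be the vertex labeled $i$, and let $\ell$ be its depth\;
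 Increase $a(\tilde p^t)$ by one modulo $mR_\ell$\;
 If $R_\ell$ divides $a(\tilde p^t)$, reset all counters of depth greater than $\ell$ to $0$\;
}
\caption{\bla}\label{alg:1}
\end{algorithm}

\section{Setting}
Let $\Delta\subset\R^k$ be the probability simplex, and let $d=k-1$. In round $t$ the predictor chooses $p^t\in\Delta$ and then sees an outcome $y^t\in\{e_1,\dots,e_k\}$. The expected calibration error and the distance to calibration are
\begin{align*}
\ECE(p^{1:T},y^{1:T})&=\sum_{p\in\Delta}\Big\|\sum_{t=1}^T\1[p^t=p](p^t-y^t)\Big\|_1,\\
\CalDist(p^{1:T},y^{1:T})&=\min_{q^{1:T}:\ \ECE(q^{1:T},y^{1:T})=0}\ \sum_{t=1}^T\|p^t-q^t\|_1 .
\end{align*}
A \emph{deterministic predictor with $S$ bits} has at most $2^S$ states, one of which is initial. Its prediction is an arbitrary function of its state. Its next state is an arbitrary function of its state and the outcome. It is \emph{$\eps$-calibrated} if $\limsup_{T}\CalDist(p^{1:T},y^{1:T})/T\le\eps$ on every infinite outcome sequence. Throughout, $|\cdot|$ is the Euclidean norm, $O(\cdot)$ and $\Omega(\cdot)$ hide factors that depend only on $k$, and $\eps$ is small enough in terms of $k$.

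We first note that a calibrated predictor passes every Lipschitz test, and that a finite one does so within a bounded time. The first step is the easy direction of the duality in \cite{bghn}.

\begin{lemma}\label{lem:test}
Let $g:\Delta\to\R^k$ be $\Lambda$-Lipschitz with $|g|\le\Lambda$. If a predictor with $S$ bits is $\eps$-calibrated and $T\ge2^S/\eps$, then on every outcome sequence $\sum_{t=1}^T\langle g(p^t),y^t-p^t\rangle\le5\Lambda\eps T$.
\end{lemma}
\begin{proof}
The sum vanishes for perfectly calibrated predictions, and each term is $3\Lambda$-Lipschitz in $p^t$. So the sum is at most $3\Lambda\cdot\CalDist$. The adversary can repeat any reachable cycle of states forever, so the terms average at most $3\Lambda\eps$ on such a cycle. A run splits into cycles and fewer than $2^S$ other rounds. The sum is therefore at most $3\Lambda\eps T+2\Lambda 2^S$.
\end{proof}

Our results are the following.

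\begin{theorem}\label{thm:upper}
Let $k\ge3$, and let $m$ be the least power of two that is at least $2k/\eps$. Algorithm~\ref{alg:1} uses $O(\eps^{-(k-2)}\log^2(1/\eps))$ bits. For every $T$ and every outcome sequence, it guarantees
\[\CalDist(p^{1:T},y^{1:T})\le\eps T+\exp\big(O(\log^2(1/\eps))\big).\]
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $k\ge4$. Every $\eps$-calibrated deterministic predictor uses $\Omega\big(\eps^{-(k-2)}/\log^{k-1}(1/\eps)\big)$ bits.
\end{theorem}

In particular, no memory bound of the form $f(k)\cdot\mathrm{poly}(1/\eps)$ is possible. The proof uses calibration only through Lemma~\ref{lem:test}, so it also applies to predictors that only have to pass Lipschitz tests, as in the weak calibration of \cite{kf}. It covers a known horizon as well. Suppose a predictor with $S$ bits and a free round counter guarantees distance $\eps T$ after $T$ rounds. Restarting it every $T$ rounds makes it $\eps$-calibrated, so Theorem~\ref{thm:lower} applies to $S+\log_2T$. Our lower bound does not cover $k=3$, because Lemma~\ref{lem:fields} below needs three orthogonal directions in the simplex.

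\section{Analysis of Algorithm \ref{alg:1}}\label{sec:upper}
Following \cite{gr} and \cite{acrs}, the algorithm tracks a look-ahead sequence $\tilde p^t$ that picks one of several nearby points after seeing the outcome. It finds these points by the bisection used in query algorithms for Brouwer fixed points \citep{hpv,cd}. Its counters are rotors in the sense of \cite{hp}. Memory is saved by running the rotors on coarse cuts so slowly that those on finer cuts can be thrown away.

Let $B_m=\{p\in\Delta:mp\in\mathbb Z^k\}$. In the coordinates $x_i=m(p_1+\dots+p_i)$, the simplex is $\{0\le x_1\le\dots\le x_d\le m\}$ and $B_m$ is its set of integer points. The standard (Kuhn) triangulation cuts each unit cube into $d!$ simplices and restricts to a triangulation of $\Delta$. Two vertices of one simplex are predictions at $\ell_1$ distance at most $2d/m$.

The \emph{cubes of generation $\ell$} are the closed cubes of side $m/2^\ell$ that tile $[0,m]^d$. Points of $B_m$ on the boundary of $\Delta$ have \emph{depth} $0$. The depth of any other point is the least $\ell$ for which one of its coordinates $x_i$ is a multiple of $m/2^\ell$. Put $A=m^2|B_m|$ and $R_\ell=A^{h-\ell}$.

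For each $p\in B_m$, fix a list of $m$ outcomes, numbered from $0$, in which $i$ occurs $mp_i$ times. If $p$ has depth $\ell$, its \emph{label} is entry $\lfloor a(p)/R_\ell\rfloor$ of this list. A simplex of the triangulation of $\Delta$ is \emph{rainbow} if its vertices carry all $k$ labels. A cube is \emph{odd} if it contains an odd number of rainbow simplices. In Algorithm~\ref{alg:1}, ``first'' refers to any fixed order.

\begin{lemma}\label{lem:chain}
The cubes $Q_0,\dots,Q_h$ exist, and $Q_\ell$ depends only on the labels of depth at most $\ell$. At the start of each round, every point of depth $\ell\ge1$ with a nonzero counter lies in $Q_{\ell-1}$.
\end{lemma}
\begin{proof}
The label of $p$ lies in the support of $p$, so $Q_0$ is odd by Sperner's lemma. An odd cube contains an odd cube of the next generation, so the chain exists.

Call a $(d-1)$-dimensional face a door if its labels are $1,\dots,k-1$. A simplex is rainbow exactly when it has an odd number of doors. So the parity of a cube is the parity of the number of doors that belong to exactly one of its simplices. These doors lie on the boundary of the cube or of $\Delta$. For a cube of generation $\ell$, their vertices have depth at most $\ell$.

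Finally, a counter of depth $\ell$ is increased only inside $Q_h\subseteq Q_{\ell-1}$, and it is reset whenever a label of smaller depth changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:chain} it suffices to store the $O(m^{d-1})$ counters of depth $0$ and, for each $\ell\ge1$, the $O((m/2^\ell)^{d-1})$ counters of depth $\ell$ in $Q_{\ell-1}$. Each has $O(\log^2m)$ bits. This gives the memory bound.

Charge round $t$ to the counter of $\tilde p^t$. If the counter of $p$ goes all the way around from $0$ to $0$ without being reset, the outcomes of the rounds charged to it average to exactly $p$. Set $q^t=\tilde p^t$ in all such rounds, and $q^t=y^t$ in the others. Then $q^{1:T}$ is perfectly calibrated.

We count the other rounds. A reset triggered at depth $\ell<h$ discards at most $|B_m|mR_{\ell+1}=R_\ell/m$ rounds. It follows $R_\ell$ increments of the triggering counter, and these increments are disjoint for different resets. So resets discard at most $T/m$ rounds. At most $A^{h+1}/m$ rounds remain in the counters at the end. Hence
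\[\CalDist(p^{1:T},y^{1:T})\le\frac{2dT}{m}+\frac{2(T+A^{h+1})}{m}\le\eps T+A^{h+1}.\qedhere\]
\end{proof}

\section{Analysis of an Arbitrary Predictor}
To prove Theorem~\ref{thm:lower} we need one Lipschitz test that the predictor fails. Simply pushing the outcomes along a fixed test does not work, because the predictor can wait at a fixed point. We therefore begin with a hypothetical adversary, \pap. It pushes the outcomes in directions with random signs, and it holds a sign fixed for as long as the predictor keeps returning to it. It can hold about $m^{d-1}$ signs at once. The errors it causes cancel over time, since its signs are independent. However, a predictor with little memory has forgotten most signs by the time they are released. A forgotten sign can be chosen again without changing the predictor's later states, and we will choose these signs to agree with a single test.

\subsection{Flows and fields}
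Identify the affine hull of $\Delta$ isometrically with $\R^d$, with the barycenter at the origin. Fix a cube $Q=[-3\alpha,3\alpha]^d$ with $3Q\subseteq\Delta$, where $0<\alpha\le1$ depends only on $k$. For a large odd $m$, cut $Q$ into $m^d$ \emph{small cubes}. A \emph{wall} is a $(d-1)$-dimensional face shared by two small cubes. The \emph{inlet} is the central small face of one fixed facet of $Q$.

The inlet carries one unit of flow into $Q$, and the rest of $\partial Q$ carries none. Each wall may carry flow $-1$, $0$ or $1$ in a fixed crossing direction. A small cube is \emph{balanced} if its net outflow is zero. A \emph{routing} assigns flows to all walls so that exactly one small cube, its \emph{sink}, is unbalanced. The sink then absorbs one unit. The sinks of a partial assignment $\rho$ are the sinks of the routings that extend it. We call $\rho$ \emph{safe} if it has more than $m^d/2$ sinks. The next lemma gives a strategy in the width game of \cite{ad}.

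\begin{lemma}\label{lem:safe}
The empty assignment is safe, and so is every restriction of a safe assignment. If a safe assignment covers all walls of a small cube, that cube is balanced. If $\rho$ is safe and $|\rho|+1\le m^{d-1}/24$, then $\rho$ has a safe extension to any one further wall.
\end{lemma}
\begin{proof}
One unit can be sent from the inlet to any small cube. Restricting an assignment only adds sinks. An unbalanced cube would be the only sink. This proves all but the last claim.

One of the three extensions, $\rho'$, has more than $m^d/6$ sinks. Suppose it has at most $m^d/2$. Fix a routing that extends $\rho'$. Let $Z$ be the set of small cubes reachable from its sink by crossing walls outside $\rho'$, in directions in which their flow is less than $1$. Sending one more unit along such a path moves the sink, so every cube in $Z$ is a sink of $\rho'$. Every wall leaving $Z$ belongs to $\rho'$ or carries one unit out of $Z$. So no routing extending $\rho'$ sends more flow out of $Z$, as a routing with its sink outside $Z$ would have to. Thus $Z$ is exactly the set of sinks of $\rho'$.

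Since $Z$ contains the sink, its net outflow through walls is at most $0$. So at most $2|\rho'|\le m^{d-1}/12$ walls leave $Z$. Now join each cube in $Z$ to each cube outside $Z$ by the path that corrects the coordinates in order. There are more than $m^{2d}/12$ such paths, and each wall lies on at most $m^{d+1}$ of them. This is a contradiction.
\end{proof}

As in \cite{hpv}, we turn flows into vector fields without zeros. We also need directions orthogonal to these fields. A \emph{cell} is a small cube or a wall. A \emph{pattern} for a wall is a value of its flow. A pattern for a small cube is an assignment to its walls that balances it. A \emph{feature} is a cell together with a pattern. There are $O(m^d)$ features.

\begin{lemma}\label{lem:fields}
Let $d\ge3$. There are a field $D:\Delta\to\R^d$ with $|D|\le1$, a weight $\phi_c:\Delta\to[0,1]$ for each cell $c$, and fields $F_f,u_f$ on $\{\phi_c>0\}$ for each feature $f$ of $c$, with the following properties. Call $c$ \emph{active} at $p$ if $\phi_c(p)>0$.
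\begin{enumerate}
\item[(a)] At most two cells are active at any $p$, none is active outside $Q$, and $\Phi(p):=\sum_c\phi_c(p)\le1$.
\item[(b)] $D$ and all the fields $g_f:=\phi_cu_f$ are $O(m)$-Lipschitz on $\Delta$. Outside $2Q$ we have $D(p)=-p/|p|$.
\item[(c)] Give the cells active at $p$ consistent patterns. Then their vectors $F_f(p)$ have a common value $F(p)$, which together with their vectors $u_f(p)$ forms an orthonormal set.
\item[(d)] Put $F(p)=D(p)$ if no cell is active. Whenever $\Phi(p)<1$, we have $F(p)=D(p)$ and $|D(p)|=1$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use three standard facts. Maps between $(d-1)$-spheres of equal degree are homotopic (Hopf's theorem). Vector bundles over a cube are trivial. A null-homotopic map from a subpolyhedron of a cube to a sphere extends to the cube. A continuous extension of Lipschitz data can be made Lipschitz: approximate it by a Lipschitz field, correct the small error on the prescribed set, and orthonormalize. Inside $Q$ we use only rescaled copies of finitely many models, so the Lipschitz constants there are $O(m)$.

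\emph{Faces.} Fix a unit vector $u^*$. For each direction of a face and each flow $a\in\{-1,0,1\}$, fix a Lipschitz \emph{profile} $\omega$ from the face to $\mathbb S^{d-1}$. It equals $u^*$ outside the concentric face of half the side, and it has degree $a$ when the face is oriented by its crossing direction. For $a=0$ take $\omega\equiv u^*$. The profiles on the boundary of a small cube then form a map whose degree is the cube's net outflow. We orient $\mathbb S^{d-1}$ so that $x\mapsto-x/|x|$ has degree $-1$ on $\partial Q$. The bundle $\omega^\perp$ is trivial and has rank $d-1\ge2$. So each profile has Lipschitz companions $u,u'$ with $\omega,u,u'$ orthonormal.

\emph{Weights.} Write a point of a small cube with center $z_0$ as $p=z_0+r(z-z_0)$, with $0\le r\le1$ and $z$ on the cube's boundary. The weight of this cube at $p$ is $\min\{1,2-2r\}$. The weight of a wall containing $z$ is $(2r-1)_+\chi(z)$. Here $\chi$ is a Lipschitz cutoff, equal to $1$ on the concentric face of half the side and to $0$ outside that of two thirds the side. All other weights at $p$ are zero. This gives (a).

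\emph{Features.} For a wall feature put $F_f(p)=\omega(z)$ and $u_f(p)=u(z)$. For a cube feature put $F_f(p)=\omega(z)$ when $r\ge1/2$, using the profile of the face containing $z$. The cube is balanced, so this map has degree zero and extends to a unit field on the whole cube. The supports of the wall weights meet the cube in disjoint closed convex sets. On these sets put $u_f(p)=u'(z)$. After trivializing $F_f^\perp$, this is a map to $\mathbb S^{d-2}$. It is null-homotopic, because the sets are convex and $\mathbb S^{d-2}$ is connected. So $u_f$ extends to a unit field orthogonal to $F_f$ on the whole cube. This gives (c).

\emph{The field $D$.} Let $\omega_0$ be the inlet's profile on the inlet, and $u^*$ on every other face. In $Q$ put $D(p)=\min\{1,2r\}\,\omega_0(z)$. If $\Phi(p)<1$, then $r>1/2$ and $z$ is not in the central half of a wall. Hence $F(p)=\omega_0(z)=D(p)$. For $x\in\partial Q$ and $1\le\theta\le2$, define $D(\theta x)$ by a homotopy of unit fields. As $\theta$ goes from $1$ to $3/2$, dilate the inlet's profile at a constant rate until it fills its facet of $Q$. This is $O(m)$-Lipschitz. The resulting map has degree $-1$ and does not depend on $m$. As $\theta$ goes on to $2$, follow a fixed Lipschitz homotopy to $-x/|x|$. Outside $2Q$ put $D(p)=-p/|p|$. This gives (b) and (d).
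\end{proof}

\subsection{A hypothetical adversary}
Fix an $\eps$-calibrated predictor with $S$ bits. Let $\kappa$ be a large constant, chosen at the end in terms of $k$. Until then, hidden constants do not depend on $\kappa$. Put
\[T=\lceil2^S/\eps\rceil,\qquad n=\Big\lfloor\frac{m^{d-1}}{48d}\Big\rfloor-1,\qquad \lambda=6d\ln m,\qquad K=\lceil\kappa\lambda^2\rceil,\qquad\eta=\frac\lambda K,\]
and let $L$ be the least integer with $K^L\ge T$. For large $m$ we will derive a contradiction from the two assumptions
\begin{equation}\label{eq:assume}
\eps\le\frac1{\kappa m\sqrt K}\qquad\text{and}\qquad\ln(2^ST)\le\eta n .
\end{equation}

The adversary keeps a set of \emph{pins}, at most one on each cell. A pin $o$ has a feature $f_o$ on a cell $c_o$, a \emph{level} $j_o\in\{0,\dots,L\}$ and a \emph{sign} $\sigma_o\in\{\pm1\}$. Its \emph{value} is $v_o=K^{j_o}$. By \eqref{eq:assume}, for large $m$ there are at most $M:=m^{3d}=e^{\lambda/2}$ possible triples (feature, level, sign). We also have $M\ge K^2$ and $n\ge K$. Levels rise as in the counter of \cite{morris}. Pins are removed by a randomized form of the frequent-items rule of \cite{mg}.

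\medskip
\begin{algorithm}[H]
Start with no pins\;
\While{not stopped}{
 \eIf{fewer than $T$ rounds have been played and there are fewer than $n$ pins}{
  \textbf{Round.} Let $p$ be the predictor's next prediction\;
  \For{each cell $c$ active at $p$, in a fixed order}{
   \uIf{$c$ has no pin}{create a pin of level $0$ on $c$, with a pattern that keeps the union of all patterns safe\;}
   \ElseIf{its pin has level $j<L$}{with probability $\phi_c(p)K^{-(j+1)}$, \emph{promote} it: replace it by a new pin with the same feature and level $j+1$\;}
   If a pin was created, give it an independent uniform sign\;
  }
  Draw the outcome with mean $p+\alpha\big(F(p)+\sum_o\sigma_ou_{f_o}(p)\big)$, summing over pins on active cells\;
 }{
  \textbf{Purge.} Draw an independent $J\in\{0,\dots,L\}$ with $\Pr[J\ge j]=K^{-j}$\;
  Delete all pins of level at most $J$. Stop if $J=L$ and $T$ rounds have been played\;
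 }
}
\caption{\pap}\label{alg:2}
\end{algorithm}
\medskip

There are never more than $n+1$ pins, and they cover at most $2d(n+1)\le m^{d-1}/24$ walls. So Lemma~\ref{lem:safe} always supplies a pattern for a new pin that is consistent with the others. We choose it by a fixed rule that looks only at the cell and the current features. The mean of the outcome lies in $\Delta$: it is in $3Q$ if $p\in2Q$, and between $p$ and the origin otherwise.

A pin is \emph{present} in a round if it exists when the outcome is drawn. Its \emph{weight} $w_o$ is the sum of $\phi_{c_o}(p^t)$ over these rounds. For a feature $f$ on a cell $c$, put $b^t_f=\langle g_f(p^t),y^t-p^t\rangle$. By Lemma~\ref{lem:fields}(c),
\begin{equation}\label{eq:drift}
|b_f^t|\le2\phi_c(p^t),\qquad\text{and}\qquad\E[\sigma_ob^t_{f_o}\mid\text{history before }y^t]=\alpha\phi_{c_o}(p^t)\quad\text{if $o$ is present.}
\end{equation}
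Sums over $o$ below range over all pins ever created. There are at most $2T$ of them.

\begin{lemma}\label{lem:counts}
We have $\E\sum_ov_o\le2T$ and $\E\sum_ow_o\ge T/8$. In expectation, at most $2T/n$ purges precede round $T$, and there are at most $2KT$ purges in all.
\end{lemma}
\begin{proof}
In each round, each active cell creates expected value at most $1$. This gives the first bound. A purge deletes a pin $o$ with probability $1/v_o$. So a purge before round $T$ deletes expected value at least $n$, and there are at most $2T/n$ of these in expectation. The expected number of later purges is $K^L\le KT$.

By Lemma~\ref{lem:fields}, the conditional mean of $\langle D(p^t),y^t-p^t\rangle$ is $\alpha$ if $\Phi(p^t)<1$, and at least $-3\alpha$ otherwise. In both cases it is at least $\alpha(1-4\Phi(p^t))$. Since $\sum_t\Phi(p^t)=\sum_ow_o$, Lemma~\ref{lem:test} gives $\alpha(T-4\E\sum_ow_o)\le O(m\eps T)$. By \eqref{eq:assume} this is at most $\alpha T/2$ for large $\kappa$.
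\end{proof}

\subsection{From random signs to one test}
A \emph{step} is a round or a purge. Let $s$ denote the predictor's state together with the number of rounds played, and set $s=\bot$ once $T$ rounds have been played. The \emph{configuration} consists of $s$ and the set of pins. It evolves as a Markov chain.

For $0\le j\le L$, cutting the run after every purge with $J\ge j$ divides it into \emph{$j$-blocks}. The $(-1)$-blocks are the single steps, and the $(L+1)$-block is the whole run. Once a pin of level $j$ is created, its cell keeps a pin of level at least $j$ until the current $j$-block ends. In particular, a cell receives at most one pin of level $j$ in each $j$-block.

The \emph{record} of a $j$-block lists, in order, the pins of level greater than $j$ created in it. Each pin is written as two letters: first its feature and level, then its sign. The record closes with a letter giving the final $s$, and the outcome or the $J$ drawn in the last step. The initial configuration and the record determine the final configuration, because no pin of level at most $j$ survives the block.

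For $j\ge0$, the \emph{word} of a $j$-block is the concatenation of the records of its $(j-1)$-blocks. The word determines the record. Given the initial configuration and the word, each of these sub-blocks is distributed as a $(j-1)$-block conditioned on its own initial configuration and record. This follows from the Markov property.

Let $o$ be a pin of level $j$, created in the $j$-block $I$. Define
\[\beta_o=\E[\sigma_o\mid\text{initial configuration of $I$, record of $I$, letters before $\sigma_o$ in the word of $I$}].\]
This measures how much of the sign is remembered when $I$ ends. The \emph{span} of $o$ runs from the start of the $(j-1)$-block in which $o$ is created to the end of $I$. Let $X_o$ be the sum of $b^t_{f_o}$ over the rounds in this span. A pin is \emph{shadowed} if it is created within the span of a pin with the same feature and a higher level.

\begin{lemma}\label{lem:resample}
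There are signs $G_f\in\{\pm1\}$ and an outcome sequence $y^{1:T}$ on which the predictor has
\[\sum_{t=1}^T\sum_fG_fb^t_f\ \ge\ \frac12\,\E\sum_{o\text{ not shadowed}}(\sigma_o-\beta_o)X_o .\]
\end{lemma}
\begin{proof}
Put $h_o=(\sigma_o-\beta_o)/2\in[-1,1]$. For a configuration $x$ and a record $r$ of positive probability, let $V_{j,x,r}(G)$ be the maximum of $\sum_t\sum_fG_fb_f^t$ over all possible $j$-blocks that start at $x$ and have record $r$. Let $H$ be a set of features. Fix $G$ on $H$, and draw its other coordinates uniformly and independently. We claim that
\begin{equation}\label{eq:induct}
\E_G\,V_{j,x,r}(G)\ \ge\ \E\Big[\sum_t\sum_{f\in H}G_fb^t_f+\sum_{o\in\mathcal U_j(H)}h_oX_o\ \Big|\ x,r\Big].
\end{equation}
The right side refers to one $j$-block of Algorithm~\ref{alg:2}. The set $\mathcal U_j(H)$ consists of the pins of level at most $j$ created in this block that have their feature outside $H$ and are not shadowed by a pin of level at most $j$. The lemma follows from the case $j=L+1$, $H=\emptyset$.

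We use induction on $j$. For $j=-1$, the pair $(x,r)$ determines the step and $\mathcal U_j(H)$ is empty, so \eqref{eq:induct} is an equality.

For $j\ge0$, generate a word letter by letter from its conditional law given $x$ and $r$, with one change. When the next letter is the sign of a level-$j$ pin $o$ with $f_o\notin H$, multiply the conditional probability of each value of $\sigma_o$ by $1+G_{f_o}h_o$. This is again a probability distribution, since $|h_o|\le1$ and $h_o$ has conditional mean zero. Let $r_1,r_2,\dots$ be the records in the word, and $x_1=x,x_2,\dots$ the initial configurations they determine. Any possible sub-blocks with these data concatenate to a possible $j$-block with record $r$. Hence
\[V_{j,x,r}(G)\ge\sum_iV_{j-1,x_i,r_i}(G).\]

Each coordinate of $G$ is consulted at most once. So, given $G$, the probability of $r_1,\dots,r_i$ is its original conditional probability times $\prod_o(1+G_{f_o}h_o)$, where the features $f_o$ are distinct. Averaging over $G$ shows that the word has its original law. Let $H_i$ consist of $H$ and the features in this product. Given $r_1,\dots,r_i$, the coordinates of $G$ are independent. Those outside $H_i$ are uniform, and each $G_{f_o}$ in the product has mean $h_o$.

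Now apply \eqref{eq:induct} to the $i$th sub-block and the set $H_i$, conditionally on $r_1,\dots,r_i$ and on $G$ restricted to $H_i$. Take expectations and sum over $i$. The features in $H$ give the first term of \eqref{eq:induct}. A level-$j$ pin $o$ with $f_o\notin H$ contributes $h_ob^t_{f_o}$ in its own sub-block and in all later ones, for a total of $h_oX_o$. A pin of lower level in the $i$th sub-block, with feature outside $H$, has its feature in $H_i$ exactly when a level-$j$ pin shadows it. So the sets $\mathcal U_{j-1}(H_i)$ supply the rest of $\mathcal U_j(H)$.
\end{proof}

\subsection{Most signs are forgotten}
The next lemma is where the predictor's lack of memory is used. There may be almost as many levels as bits, so we cannot afford to grant $S$ bits to each level separately. We avoid this because $J$ is unpredictable, so that one state has to serve all levels at once.

\begin{lemma}\label{lem:forget}
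$\E\sum_ov_o\beta_o^2=O(\eta T)$.
\end{lemma}
\begin{proof}
Draw the purge levels $J_1,J_2,\dots$ in advance. Call a pin $o$ \emph{open at $\tau$} if fewer than $\tau$ purges precede its creation, and every purge $\tau'<\tau$ after its creation has $J_{\tau'}<j_o$. Let $\mathcal E_\tau$ be the event that purge $\tau$ takes place. Outside $\mathcal E_\tau$ no pin is open at $\tau$, since the run ends with $J=L$.

Given that a purge has $J\ge j$, the exact value of $J$ is independent of the earlier steps. So $\beta_o$ does not depend on the $J$ that closes the record of its block. For a pin open at $\tau$, let $\beta_{o,\tau}$ be the value that $\beta_o$ takes if $J_\tau\ge j_o$. This value is determined before purge $\tau$, and $\Pr[J_\tau\ge j_o]=1/v_o$. The definition of $\beta_o$ also gives $\E\sum_ov_o\beta_o\sigma_o=\E\sum_ov_o\beta_o^2$. Therefore
\begin{equation}\label{eq:bypurge}
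\frac12\E\sum_ov_o\beta_o^2=\E\sum_ov_o\Big(\beta_o\sigma_o-\frac{\beta_o^2}2\Big)=\sum_\tau\E\sum_{o\text{ open at }\tau}\Big(\beta_{o,\tau}\sigma_o-\frac{\beta_{o,\tau}^2}2\Big).
\end{equation}

Fix $\tau$. On $\mathcal E_\tau$ define a message $Z_\tau$. It contains the value of $s$ at purge $\tau$. It also lists, in order of creation, each earlier pin of any level $j\ge1$ that was created in the $(j-1)$-block containing purge $\tau$.

Condition on $J_1,J_2,\dots$. Each sign is still uniform given the history before it is drawn, and this history determines whether its pin $o$ is open at $\tau$. If $o$ is open, the history and $Z_\tau$ together determine $\beta_{o,\tau}$. Indeed, the only missing parts of the record are $s$ and the pins of level above $j_o$ created between $o$ and purge $\tau$. No purge in between has $J\ge j_o$, so all of these pins are listed in $Z_\tau$. The history and the $J$'s determine how many listed pins come no later than $o$, and hence where the later ones begin.

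For each fixed message $z$, let $\beta_o(z)\in[-1,1]$ be the number computed in this way from the history and $z$, or $0$ if they are inconsistent. Put $W_z=\sum_{o\text{ open at }\tau}(\beta_o(z)\sigma_o-\beta_o(z)^2/2)$. Since $\cosh\beta\le e^{\beta^2/2}$, we have $\E e^{W_z}\le1$. We now drop the conditioning. Since $W_z=0$ outside $\mathcal E_\tau$, it follows that $\E[\1_{\mathcal E_\tau}e^{W_z}]\le\Pr[\mathcal E_\tau]$.

Give a message the length
\[\mathrm{len}(z)=\lambda\cdot(\text{number of listed pins})+(\lambda+\ln(2^ST))\cdot\1[s\ne\bot].\]
Then $\sum_ze^{-\mathrm{len}(z)}\le(1+M^{-2})\sum_{i\ge0}M^{-i}\le1+2/M$. Using $a\le e^a-1$,
\[\E\big[\1_{\mathcal E_\tau}(W_{Z_\tau}-\mathrm{len}(Z_\tau))\big]\le\E\Big[\1_{\mathcal E_\tau}\Big(\sum_ze^{W_z-\mathrm{len}(z)}-1\Big)\Big]\le\frac2M\Pr[\mathcal E_\tau].\]
A pin of level $j\ge1$ is listed until the first purge with $J\ge j-1$. So it appears in $v_o/K$ messages in expectation. Sum over $\tau$, and use Lemma~\ref{lem:counts} and \eqref{eq:assume}. The right side of \eqref{eq:bypurge} is at most
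\[\lambda\cdot\frac{2T}K+(\lambda+\eta n)\cdot\frac{2T}n+\frac2M\cdot2KT=O(\eta T).\qedhere\]
\end{proof}

\subsection{Pins collect error}
The predictor might try to leave a cell as soon as its pin is promoted. It cannot always do so, because half of the promotions keep the old sign and are invisible to it. Let $\Gamma=\E\sum_o\min\{w_o,v_o\}$.

\begin{lemma}\label{lem:weight}
$\Gamma=\Omega(T/\sqrt K)$ and $\E\sum_ow_o^2/(Kv_o)=O(\Gamma)$.
\end{lemma}
\begin{proof}
Let $\Gamma_j$ be the contribution of level $j$ to $\Gamma$. Fix $j<L$ and put $a=K^{j+1}$. Consider a moment at which a level-$j$ pin may be promoted, with probability $\phi/a$. Compare two continuations. In the first it is not promoted. In the second, which has probability $\phi/(2a)$, it is promoted and the new pin has the same sign. Use the same later randomness in both, deciding each promotion by a common uniform variable. The level of a pin affects only its own promotion and deletion, and a higher level makes both less likely. So the two runs agree, apart from this level, for as long as the level-$j$ pin survives in the first. The weight of the new pin in the second run is therefore at least the remaining weight of the old pin in the first.

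Let $\phi_0,\phi_1,\dots$ be the successive nonzero contributions to the weight of a level-$j$ pin, and put $r_i=\sum_{i'\ge i}\phi_{i'}$. Summing the comparison over all moments gives
\[\Gamma_{j+1}\ge\frac1{2a}\,\E\sum_{o:\,j_o=j}\ \sum_{i\ge1}\phi_i\min\{r_i,a\}.\]
The missing term $i=0$ is at most $a\phi_0\le a\min\{w_o,v_o\}$. With it, the inner sum is at least $\int_0^{w_o}\min\{x,a\}\,dx\ge w_o\min\{w_o,a\}/2$. So level $j$ contributes at most $4\Gamma_{j+1}+2\Gamma_j$ to the left side of the next inequality. Level $L$ contributes at most $\Gamma_L$, since there $w_o\le T\le v_o$. Thus
\begin{equation}\label{eq:invisible}
\E\sum_ow_o\min\Big\{1,\frac{w_o}{Kv_o}\Big\}\le6\Gamma.
\end{equation}
If $w_o\le\sqrt Kv_o$, then $\min\{w_o,v_o\}\ge w_o/\sqrt K$. Otherwise the summand in \eqref{eq:invisible} is at least $w_o/\sqrt K$. By Lemma~\ref{lem:counts}, $7\Gamma\ge T/(8\sqrt K)$.

For the second claim, take a pin of level $j<L$. It is promoted at most once, so from any moment its expected future weight is at most $a$. The square of its future weight is at most $2\sum_i\phi_ir_i$, summed over the future contributions. This has expectation at most $2a(a+1)\le4a^2$. When its weight first exceeds $a$, that weight is at most $2a$. Hence
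\[\E[w_o^2\1[w_o>a]]\le16a^2\Pr[w_o>a]\le16a\,\E[w_o\1[w_o>a]].\]
So $\E[w_o^2/a]\le16\,\E[w_o\min\{1,w_o/a\}]$. The same holds at level $L$, where $w_o\le Kv_o$. Now apply \eqref{eq:invisible}.
\end{proof}

Let $B_o$ be the sum of $b^t_{f_o}$ over the rounds in which $o$ is present. We next turn weight into error, in a form that controls the second moment.

\begin{lemma}\label{lem:noise}
There are random variables $Y_o\le\sigma_oB_o$ such that $\Psi:=\E\sum_oY_o$ satisfies $\Psi\ge\alpha\Gamma/4$ and $\E\sum_oY_o^2/v_o=O(\Psi)$.
\end{lemma}
\begin{proof}
Put $\theta=\alpha/(16v_o)$ and $Y_o=(1-e^{-\theta\sigma_oB_o})/\theta\le\sigma_oB_o$. Condition on the history up to the creation of $o$. Let $\xi$ be an increment of $\sigma_oB_o$, in a round that adds $\phi$ to the weight. By \eqref{eq:drift} and the bound $e^{-x}\le1-x+x^2$ for $|x|\le1$, the conditional mean of $e^{-\theta'\xi}$ is at most $1-\theta'\alpha\phi/2$ for $0<\theta'\le\alpha/8$.

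Take $\theta'=\theta$. If the earlier increments sum to $x$, the round adds at least $e^{-\theta x}\alpha\phi/2$ to $Y_o$ in conditional expectation. While the weight so far is at most $v_o$, we have $x\le2v_o$ and $e^{-\theta x}\ge1/2$. So $\E Y_o\ge(\alpha/4)\E\min\{w_o,v_o\}$.

Taking $\theta'=2\theta$ gives $\E e^{-2\theta\sigma_oB_o}\le1$. Hence $\theta^2\E Y_o^2\le2-2\E e^{-\theta\sigma_oB_o}=2\theta\E Y_o$. That is, $\E Y_o^2/v_o\le(32/\alpha)\E Y_o$.
\end{proof}

It remains to control what happens in a span before its pin is created. The \emph{load} of a cell in a $j$-block is the sum of $v_o+w_o$ over the pins of level less than $j$ created on that cell in that block. For a pin $o$ of level at least $2$, let $U_o$ be the load of $c_o$ in the $(j_o-1)$-block in which $o$ is created. For other pins put $U_o=0$.

\begin{lemma}\label{lem:load}
$\E\sum_oU_o=O(\eta T)$.
\end{lemma}
\begin{proof}
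Fix a cell $c$, a level $1\le j<L$, and any moment between two steps of a $j$-block. Consider the pins of level at most $j$ created on $c$ in the rest of the block. They form chains of promotions, and the total value of a chain is at most twice the value of its last member. At most one chain reaches level $j$, and the others end in a deletion. Each purge deletes expected value at most $1$ from $c$, and the expected number of remaining purges is $K^j$. So these pins have expected total value at most $4K^j$.

A round adds weight to the load only if it begins with no pin of level $j$ or more on $c$. Such a round adds weight at most $\phi_c(p)$, and the pins just counted gain expected value at least $\phi_c(p)$ in it. So the expected future load is at most $8K^j$.

By Markov's inequality, from any moment the load grows by a further $16K^j$ with probability at most $1/2$. One step adds at most $K^j$. So the load exceeds $17iK^j$ with probability at most $2^{-i}$, and its expected excess over $17iK^j$ is at most $34K^j2^{-i}$. Take $i=\lceil2\lambda\rceil$, so that $2^{-i}\le M^{-2}$.

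Each pair of a cell and a $j$-block gives $U_o$ for at most one pin $o$, and that pin has $v_o=K^{j+1}$. By Lemma~\ref{lem:counts}, the expected number of $j$-blocks is at most $2KT/K^j$. There are at most $M$ pairs $(c,j)$. Hence
\[\E\sum_oU_o\le\frac{17i}K\,\E\sum_ov_o+M\cdot2KT\cdot34M^{-2}=O(\eta T).\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume \eqref{eq:assume}. Let $P_o$ be the sum of $b^t_{f_o}$ over the rounds of the span of $o$ that precede its creation. It is determined before $\sigma_o$ is drawn, so $\E\sum_o\sigma_oP_o=0$. If $j_o=0$, then $P_o=0$. If $j_o\ge1$, call the pin that $o$ replaced its \emph{parent}. The pins on $c_o$ in the span of $o$ that precede $o$ are its parent and the pins counted in $U_o$. Write $w_o^-$ for the weight of the parent, or $0$ if there is none. Then
\begin{equation}\label{eq:past}
|P_o|\le2w_o^-+2U_o,\qquad\qquad\sum_{o\text{ shadowed}}v_o\le\sum_o\Big(\frac{v_o}K+U_o\Big).
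\end{equation}

Put $\gamma_o=\sigma_o$ if $o$ is shadowed, and $\gamma_o=\beta_o$ otherwise. By \eqref{eq:past} and Lemmas~\ref{lem:counts}, \ref{lem:forget} and~\ref{lem:load},
\[\E\sum_ov_o\gamma_o^2=O(\eta T).\]
A parent has value $v_o/K$. So Lemmas~\ref{lem:weight} and~\ref{lem:noise} give
\[\E\sum_o\frac{(|Y_o|+2w_o^-)^2}{v_o}=O(\Psi)\qquad\text{and}\qquad\Psi=\Omega(T/\sqrt K).\]

A promoted pin is shadowed by its replacement. So a pin that is not shadowed remains until the end of its span, and $X_o=B_o+P_o$. The factor $1-\gamma_o\sigma_o$ is nonnegative, and it is zero for shadowed pins. Therefore
\begin{align*}
\E\sum_{o\text{ not shadowed}}(\sigma_o-\beta_o)X_o
&=\E\sum_o(1-\gamma_o\sigma_o)(\sigma_oB_o+\sigma_oP_o)\\
&\ge\E\sum_o(1-\gamma_o\sigma_o)(Y_o+\sigma_oP_o)\\
&\ge\Psi-\E\sum_o|\gamma_o|\,(|Y_o|+2w_o^-)-2\,\E\sum_oU_o\\
&\ge\Psi-O\big(\sqrt{\eta T\,\Psi}\big)-O(\eta T),
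\end{align*}
where the last step is the Cauchy--Schwarz inequality. Since $\eta\le1/\sqrt{\kappa K}$, we have $\eta T=O(\Psi/\sqrt\kappa)$. For large $\kappa$ the last line is therefore at least $\Psi/2$.

By Lemma~\ref{lem:resample}, there are a test $g=\sum_fG_fg_f$ and an outcome sequence with
\[\sum_{t=1}^T\langle g(p^t),y^t-p^t\rangle=\Omega(T/\sqrt K).\]
Only $O(1)$ of the fields $g_f$ are nonzero at any point, so $g$ is $O(m)$-Lipschitz and $|g|=O(1)$. By Lemma~\ref{lem:test} and \eqref{eq:assume}, the same sum is $O(m\eps T)=O(T/(\kappa\sqrt K))$. This is a contradiction once $\kappa$ is a large enough constant.

Fix such a $\kappa$. Let $m$ be the largest odd integer that satisfies the first inequality in \eqref{eq:assume}, so that $m=\Theta(1/(\eps\log(1/\eps)))$. The second inequality must then fail, and
\[2S+\ln(1/\eps)+1\ \ge\ \ln(2^ST)\ >\ \eta n\ =\ \Omega\Big(\frac{m^{k-2}}{\log m}\Big)\ =\ \Omega\Big(\frac{\eps^{-(k-2)}}{\log^{k-1}(1/\eps)}\Big).\qedhere\]
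\end{proof}

\end{document}
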